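\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EX}{\mathbb{E}^{\mathrm{X}}}
\newcommand{\ER}{\mathbb{E}^{\mathrm{R}}}
\DeclareMathOperator{\per}{per}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{Exchangeability and randomness for extendible finite sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk found the largest factor by which the upper probability of an event
  can grow when $N$ observations taking $K$ possible values
  are assumed to be exchangeable rather than IID.
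  We find this factor when the observations begin an exchangeable sequence
  of any given length $M\ge N$,
  in closed form when $N$ divides $M$.
  For a fixed $K\ge2$, $N\to\infty$, and $N/M\to\alpha\in(0,1)$,
  its limit is $(1-\alpha)^{-(K-1)/2}$ if $1/\alpha$ is an integer
  and is strictly larger otherwise.
  We also show that Vovk's constants remain valid for weighted exchangeability
  with arbitrary weights.
\end{abstract}

\section{Introduction}

This paper compares two assumptions about a sample of $N$ observations.
The first is that they are IID;
following Vovk \cite{Vovk}, we call it randomness.
The second is that they are the first $N$ terms
of an exchangeable sequence of length $M\ge N$,
as happens in sampling without replacement from a population of size $M$.
We call $M$ the \emph{horizon}.
By what factor can the significance level of a test grow
when the first assumption is replaced by the second?

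The two extreme cases are understood.
For $M=\infty$ the factor is 1, by de Finetti's theorem.
For $M=N$ it is given by the main result of \cite{Vovk},
and it is large:
polynomial in $N$ for a fixed finite observation space
and exponential for an infinite one.
For intermediate horizons and small observation spaces
only bounds appear to have been known.
We review them in Sect.~\ref{sec:setting}, after giving the definitions.

In Sect.~\ref{sec:tight} we find the exact factor.
Section~\ref{subsec:general} covers all horizons and all sizes of the observation space;
it expresses the factor as an explicit finite-dimensional maximum.
In Sect.~\ref{subsec:integer} we evaluate this maximum
whenever $M$ is a multiple of $N$.
The resulting product formula, Proposition~\ref{prop:integer}, is our main result,
and Vovk's formula is its case $M=N$.

Divisibility is not just a convenience of the proof.
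Section~\ref{subsec:other} gives the best bound
in terms of the size of the observation space and the fraction $N/M$ observed.
When $M/N$ is an integer,
the worst population is spread almost evenly over the observation space.
For any other fixed ratio and a large $N$,
all but a bounded number of its members are identical.

Section~\ref{sec:weighted} extends Vovk's result in a second direction,
suggested at the end of \cite{Vovk}:
its constants are valid under any known covariate shift.
Section~\ref{sec:conclusion} lists open questions,
and the more technical arguments are in Appendices~\ref{app:lemmas} and~\ref{app:order}.

\section{Extendible sequences of observations}
\label{sec:setting}

Let the observation space $\mathbf{Z}$ be a Borel space, and let $K:=\left|\mathbf{Z}\right|$.
For $1\le N\le M$ and a random variable $F:\mathbf{Z}^N\to[0,\infty)$, set
\[
  \EX_M(F)
  :=
  \sup_R\int F(z_1,\dots,z_N)\,R(\mathrm{d}z_1,\dots,\mathrm{d}z_M),
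  \qquad
  \ER(F)
  :=
  \sup_Q\int F\dd Q^N,
\]
where $R$ is an exchangeable probability measure on $\mathbf{Z}^M$
and $Q$ is a probability measure on $\mathbf{Z}$.
We are interested in the smallest $C=C(N,M,K)$ such that
\begin{equation}\label{eq:goal}
  \EX_M(F)\le C\,\ER(F)
  \quad\text{for all $F$}.
\end{equation}
An e-variable that is valid under randomness
becomes valid under exchangeability with horizon $M$ after division by $C$,
and a p-variable after multiplication by $C$.
Marginals of exchangeable measures are exchangeable,
so $C$ is non-increasing in $M$.

We write $(m)_n:=m(m-1)\cdots(m-n+1)$ and $0^0:=1$.
An \emph{urn} is a multiset of $M$ elements of $\mathbf{Z}$;
we describe it by the vector $\mathbf{m}=(m_k)$ of their counts.
Let $H_{\mathbf{m}}$ be the distribution of $N$ successive draws from it without replacement.
It gives probability $\prod_k(m_k)_{n_k}/(M)_N$ to each sequence with counts $(n_k)$.
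Since an exchangeable measure is unchanged by a random permutation of the coordinates,
\begin{equation}\label{eq:urns}
  \EX_M(F)=\sup_{\mathbf{m}}\int F\dd H_{\mathbf{m}}.
\end{equation}
A \emph{balanced split} of $N$ into $K$ parts consists of integers
$n_k\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ with sum $N$.
In this notation, the main result of \cite[Propositions~5 and~6]{Vovk} is
\begin{equation}\label{eq:Vovk}
  C(N,N,K)=\frac{N^N}{N!}\prod_{k=1}^K\frac{n_k!}{n_k^{n_k}}
\end{equation}
for a balanced split,
with $C(N,N,K)=N^N/N!$ for all $K\ge N$, finite or not.

Most finite versions of de Finetti's theorem bound
the total variation distance \cite{DF} or the relative entropy \cite{Stam,GJK}.
Such bounds do not give \eqref{eq:goal},
which has to hold for arbitrarily rare events.
The classical multiplicative bound comes from an observation of Freedman \cite{Freedman}
(see also \cite{GJK}).
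With probability $(M)_N/M^N$, $N$ draws with replacement hit $N$ different balls,
and conditionally on this their distribution is $H_{\mathbf{m}}$.
Hence
\begin{equation}\label{eq:Freedman}
  C(N,M,K)\le M^N/(M)_N.
\end{equation}
For $K\ge M$ this is an equality:
consider the event that the observations are distinct elements of a fixed set of size $M$,
and use Maclaurin's inequality.
So only finite $K$ need to be studied.

For a fixed $K$ the bound \eqref{eq:Freedman} is poor once $N^2\gg M$.
Ye, Bergh, and Datta \cite[Theorem~1]{YBD} recently proved a domination inequality
that implies
\begin{equation}\label{eq:YBD}
  C(N,M,K)\le(1-KN/M)^{-1}
  \quad\text{for $M>KN$};
\end{equation}
they note that it is implicit in \cite{CKMR}.
In the binary case, D\"umbgen, Samworth, and Wellner \cite[Theorem~2]{DSW}
found the largest likelihood ratio
of sampling without and with replacement from the same urn,
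which gives
\begin{equation}\label{eq:DSW}
  C(N,M,2)\le(1-1/M)^{-(N-1)}
  \quad\text{for $N\le M/2+1$}.
\end{equation}
Their bound is tight for that ratio but not for \eqref{eq:goal},
where $Q$ is free to differ from the proportions in the urn.

\section{Tight inequalities}
\label{sec:tight}

In this section $\mathbf{Z}=\{1,\dots,K\}$.
We first find the best constant for each urn and then look for the worst urn.

\subsection{An arbitrary horizon}
\label{subsec:general}

For an integer $m\ge0$ and a real $x\in[0,m]$, set
\[
  [m]_x:=(m)_{\lfloor x\rfloor}\,(m-\lfloor x\rfloor)^{x-\lfloor x\rfloor}.
\]
Thus $x\mapsto\ln[m]_x$ is the piecewise-linear interpolation of $n\mapsto\ln(m)_n$,
and it is concave.

\begin{proposition}\label{prop:general}
  For all $N\le M$ and $K$,
  \begin{equation}\label{eq:general}
    C(N,M,K)
    =
    \frac{N^N}{(M)_N}
    \max\prod_{k=1}^K\frac{[m_k]_{x_k}}{x_k^{x_k}},
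  \end{equation}
  the maximum being over integers $m_k\ge0$ with sum $M$
  and reals $x_k\in[0,m_k]$ with sum $N$.
  Equality in \eqref{eq:goal} is attained for a non-zero $F$.
\end{proposition}

\begin{proof}
  Fix an urn $\mathbf{m}$ and discard the $k$ with $m_k=0$.
  Let $f_k(x):=\ln[m_k]_x$,
  and let $(x_k)$ maximize $\sum_k(f_k(x_k)-x_k\ln x_k)$ under the stated constraints.
  Write $C_{\mathbf{m}}$ for the corresponding value
  of the right-hand side of \eqref{eq:general}.
  By \eqref{eq:urns}, it suffices to show that
  $\int F\dd H_{\mathbf{m}}\le C_{\mathbf{m}}\ER(F)$,
  with equality for some $F\ne0$.

  All $x_k$ are positive, since $-x\ln x$ has infinite slope at 0.
  Moving a small mass from $x_l$ to $x_k$ cannot increase the sum, so
  \[
    f_k'(x_k+)-\ln x_k\le f_l'(x_l-)-\ln x_l
    \quad\text{for all $k,l$},
  \]
  where $f_k'(m_k+):=-\infty$ (the case $k=l$ is concavity).
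  Therefore there is $t\in\R$ such that, for every $k$,
  $t+\ln x_k$ is a supergradient of $f_k$ at $x_k$:
  \[
    f_k(n)\le f_k(x_k)+(t+\ln x_k)(n-x_k),
    \qquad n=0,\dots,m_k.
  \]
  This is an equality for $n\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$.
  Define $Q(\{k\}):=Q_k:=x_k/N$.
  When we sum these inequalities over the counts $n_k$ of a sequence,
  the terms with $t$ cancel, and we obtain
  \begin{equation}\label{eq:domination}
    H_{\mathbf{m}}\le C_{\mathbf{m}}Q^N.
  \end{equation}
  This proves the required inequality.
  Moreover, the two sides of \eqref{eq:domination} agree on the set $A$ of sequences
  with $n_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$ for all $k$.
  It remains to find $F\ne0$ vanishing outside $A$ for which $\ER(F)=\int F\dd Q^N$.

  If all $x_k$ are integers, the indicator function of $A$ will do.
  Otherwise, let $\theta_k:=x_k-\lfloor x_k\rfloor$, $J:=\{k:\theta_k>0\}$,
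  and $r:=\sum_k\theta_k$, an integer with $0<r<\left|J\right|$.
  Let $\sigma$ be the $r$th elementary symmetric polynomial in variables indexed by $J$.
  There is a positive vector $v=(v_k)_{k\in J}$ with
  \begin{equation}\label{eq:weights}
    v_k\,\partial_k\ln\sigma(v)=\theta_k,
    \qquad k\in J
  \end{equation}
  (these are the weights of maximum entropy sampling \cite{CDL}).
  Indeed, $\theta$ is in the relative interior of the convex hull
  of the indicator vectors of the $r$-element subsets of $J$.
  So the function $\ln\sigma((\e^{y_k}))-\sum_k\theta_ky_k$,
  which is unchanged by adding a constant to all $y_k$,
  tends to infinity with $\left\|y\right\|$ on the hyperplane $\sum_ky_k=0$.
  At its minimum, $v_k:=\e^{y_k}$ satisfy \eqref{eq:weights}.

  The polynomial
  \[
    h(P):=\sigma\bigl((v_kP_k/Q_k)_{k\in J}\bigr)\prod_kP_k^{\lfloor x_k\rfloor}
  \]
  has nonnegative coefficients,
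  and the exponents in each of its monomials are the counts of a sequence in $A$.
  Hence there is $F\ge0$ vanishing outside $A$
  such that $\int F\dd P^N=h(P)$ for every probability measure $P$ on $\mathbf{Z}$.
  By the Marcus--Lopes inequality \cite{ML},
  $\sigma^{1/r}$ is concave on the positive orthant,
  and so $\ln h$ is concave.
  By \eqref{eq:weights}, $\partial_k\ln h(Q)=x_k/Q_k=N$ for all $k$.
  Therefore $\ln h(P)\le\ln h(Q)+N\sum_k(P_k-Q_k)\le\ln h(Q)$, as required.
\end{proof}

\begin{remark}
  Mixing \eqref{eq:domination} over the urns shows that the distribution
  of the first $N$ terms of any exchangeable sequence of length $M$
  is at most $C(N,M,K)$ times a mixture of IID distributions.
  No smaller factor has this property, since it would then satisfy \eqref{eq:goal}.
  So $\ln C$ is the exact worst-case error in the finite de Finetti theorem
  for max-relative entropy, the classical case of the problem studied in \cite{YBD}.
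\end{remark}

\subsection{The case of integer $M/N$}
\label{subsec:integer}

The maximum in \eqref{eq:general} is over both integer and real variables.
It has a simple value when the horizon is a multiple of the sample size.

\begin{proposition}\label{prop:integer}
  Let $M=qN$ for an integer $q\ge1$,
  and let $n_1,\dots,n_K$ be a balanced split of $N$.
  Then
  \begin{equation}\label{eq:integer}
    C(N,qN,K)
    =
    \frac{N^N}{(qN)_N}
    \prod_{k=1}^K\frac{(qn_k)_{n_k}}{n_k^{n_k}}.
  \end{equation}
  Equality in \eqref{eq:goal} is attained for the indicator function
  of the event that each $k$ is observed exactly $n_k$ times,
  and for the urn $(qn_1,\dots,qn_K)$.
\end{proposition}

The following notation will be used both in the proof and in the next subsection,
so we allow $q$ to be any real number exceeding 1.
Set
\[
  \alpha:=1/q,
  \qquad
  p:=q-1,
  \qquad
  \gamma:=-\tfrac12\ln(1-\alpha),
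\]
\begin{equation}\label{eq:g}
  g(m,x):=\ln[m]_x-x\ln(px)+x+m\ln(1-\alpha).
\end{equation}
For an integer $j$, $\e^{g(m,j)}$ is the probability of $j$
under the binomial distribution with parameters $m$ and $\alpha$
divided by its probability under the Poisson distribution with mean $j$.
The terms of \eqref{eq:g} that are linear in $(m,x)$ cancel
in the following restatement of \eqref{eq:general}:
\begin{equation}\label{eq:additive}
  \ln C(N,M,K)=\max\sum_{k=1}^Kg(m_k,x_k)-g(M,N).
\end{equation}
Finally, for $x\ge0$ set
\[
  s(x):=\ln\Gamma(x+1)-x\ln x+x,
  \qquad
  \psi(x):=s(qx)-s(px).
\]
Expanding this shows that $\psi(x)$ is the right-hand side of \eqref{eq:g} for $m=qx$
with $[m]_x$ replaced by $\Gamma(m+1)/\Gamma(m-x+1)$.
In particular, $g(qj,j)=\psi(j)$ when $j$ and $qj$ are integers.

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
  The IID probability of the stated event is largest for $Q(\{k\})=n_k/N$.
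  Dividing its probability under the stated urn by this largest value
  gives the right-hand side of \eqref{eq:integer}.
  So only the inequality ``$\le$'' needs proof.
  For $q=1$ it is \eqref{eq:Vovk}, and for $K\ge N$ it is \eqref{eq:Freedman}.
  Assume $q\ge2$ and $K<N$.

  Let $\Psi:\R\to\R$ be the piecewise-linear interpolation of $\psi$ at $1,2,\dots$,
  continued to the left of 1 with the slope it has on $[1,2]$.
  It is concave by Lemma~\ref{lem:psi} in Appendix~\ref{app:lemmas}.
  The key step is Lemma~\ref{lem:key}, according to which
  \begin{equation}\label{eq:key}
    g(m,x)\le\Psi(2x-m/q)
  \end{equation}
  for all integers $m\ge0$ and all $x\in[0,m]$.
  For any $m_k$ and $x_k$ allowed in \eqref{eq:additive},
  the numbers $2x_k-m_k/q$ sum to $N$.
  Jensen's inequality and the linearity of $\Psi$ between consecutive integers give
  \[
    \sum_{k=1}^Kg(m_k,x_k)
    \le
    K\Psi(N/K)
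    =
    \sum_{k=1}^K\psi(n_k)
    =
    \sum_{k=1}^Kg(qn_k,n_k).
  \]
  So the maximum in \eqref{eq:additive} is attained at $m_k=qn_k$ and $x_k=n_k$.
\end{proof}

For example, for $N=10^3$ coin tosses Vovk's factor is about $39.6$.
Doubling the horizon brings it down to about $1.414$.
In this case \eqref{eq:DSW} gives about $1.648$, and \eqref{eq:YBD} does not apply.

\begin{remark}
  It is the sample that has to be balanced, not the urn.
  For $N=3$, $M=6$, and $K=2$, the urn $(4,2)$ gives $C=1.35$,
  whereas the best constant for the urn $(3,3)$ is $1.2$.
\end{remark}

\subsection{Other ratios $M/N$}
\label{subsec:other}

The variance of a count in sampling without replacement
is about $1-N/M$ times its variance in sampling with replacement.
A normal approximation therefore suggests that $C\approx(1-N/M)^{-(K-1)/2}$ for large $N$.
The analogous limit $(1-\alpha)^{-1/2}$
for the largest ratio of binomial to Poisson probabilities with the same mean
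is due to Antonelli and Regoli \cite{AR}; see also \cite[Theorem~3]{DSW}.
It turns out that this guess is correct only for integer $M/N$.

For $\alpha\in(0,1)$ and $j=1,2,\dots$, define
\[
  c_j(\alpha):=\max_{m\ge j}\frac{(m)_j}{j^j}(\e\alpha)^j(1-\alpha)^{m-j},
  \qquad
  c(\alpha):=\sup_{j\ge1}c_j(\alpha).
\]
The expression being maximized is $\e^{g(m,j)}$.
Passing from $m-1$ to $m$ multiplies it by $m(1-\alpha)/(m-j)$,
so the maximum is attained at $m=\lfloor j/\alpha\rfloor$.

\begin{proposition}\label{prop:limit}
  \begin{enumerate}[(a)]
  \item
    For all $\alpha\in(0,1)$,
    \[
      1\le c(\alpha)\sqrt{1-\alpha}<\sqrt{\pi/\e}\approx1.075.
    \]
    The first inequality is an equality if and only if $1/\alpha$ is an integer.
    The middle expression tends to $\sqrt{\pi/\e}$ as $\alpha\to1$.
  \item
    For all $N<M$ and $K$,
    \[
      C(N,M,K)\le c(N/M)^{K-1}.
    \]
  \item
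    If $K$ is fixed, $N\to\infty$, and $N/M\to\alpha\in(0,1)$,
    then $C(N,M,K)\to c(\alpha)^{K-1}$.
    If, in addition, $1/\alpha$ is not an integer,
    then all counts but one in the urns attaining \eqref{eq:general} stay bounded.
  \end{enumerate}
\end{proposition}

\begin{proof}
  We use Burnside's form of Stirling's formula \cite{Burnside}.
  Set
  \[
    b(y):=\ln\Gamma(y+1)-(y+\tfrac12)\ln(y+\tfrac12)+y+\tfrac12.
  \]
  Then $b(0)=\frac12\ln(2\e)$ and
  $b(y)=\frac12\ln(2\pi)-\frac{1}{24y}+O(y^{-2})$.
  The function $b$ is strictly increasing on $[0,\infty)$,
  because $b'(\infty)=0$ and
  $b''(y)=\sum_{l\ge1}(y+l)^{-2}-(y+\frac12)^{-1}<0$.
  Let $D(a):=a\ln\frac{a}{\alpha}+(1-a)\ln\frac{1-a}{1-\alpha}\ge0$.
  Substituting the definitions gives, for integers $0\le j\le m$,
  \begin{equation}\label{eq:Burnside}
    g(m,j)-\gamma
    =
    b(m)-b(m-j)-(m+\tfrac12)\,D\left(\frac{j}{m+1/2}\right).
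  \end{equation}
  Suppose $m=qj-\theta$ with $\theta$ bounded.
  The argument of $D$ is then $\alpha+\alpha(\theta-\frac12)/(m+\frac12)$,
  and Taylor's formula gives
  \begin{equation}\label{eq:expansion}
    g(m,j)-\gamma
    =
    \frac{1/12-(\theta-1/2)^2}{2pqj}+O(j^{-2}),
  \end{equation}
  locally uniformly in $\alpha$.
  This applies to $\ln c_j(\alpha)$, with $\theta$ the fractional part of $qj$.
  In particular, $c_j\to\e^{\gamma}$ locally uniformly.
  So $c\ge\e^{\gamma}$, and $c$ is continuous since each $c_j$ is.

  (a)
  If $q$ is an integer, $\ln c_j=\psi(j)<\gamma$ by Lemma~\ref{lem:psi},
  and so $c=\e^{\gamma}$.
  If it is not, the points $qj$ move round the circle $\R/\mathbb{Z}$
  in equal non-zero steps of length at most $1/2$.
  So $\theta\in[1/4,3/4]$ for infinitely many $j$.
  For these $j$ the numerator in \eqref{eq:expansion} is at least $1/48$,
  whence $c>\e^{\gamma}$.

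  By \eqref{eq:Burnside}, $\ln c_j-\gamma<b(\infty)-b(0)=\frac12\ln(\pi/\e)$.
  The inequality stays strict for the supremum, as $\ln c_j-\gamma\to0$.
  For $\alpha\to1$, take $j:=\lceil1/(2(1-\alpha))\rceil$ to get
  \[
    c(\alpha)\ge\e^{g(j,j)}=j!\,(\e\alpha/j)^j
    \sim\sqrt{\frac{\pi}{\e(1-\alpha)}}.
  \]

  (b)
  By Lemmas~\ref{lem:psi} and~\ref{lem:peak}, for each $m$,
  \begin{equation}\label{eq:dichotomy}
    \max_xg(m,x)<\gamma
    \quad\text{or}\quad
    \max_xg(m,x)=\ln c_j\text{ for a $j$ with }m=\lfloor qj\rfloor.
  \end{equation}
  Hence $g\le\ln c$ everywhere.
  Use \eqref{eq:additive} with $q:=M/N$.
  At least one index $k$ has $x_k\le m_k/q$,
  and for it the same two lemmas give
  \begin{equation}\label{eq:free}
    g(m_k,x_k)\le\psi(m_k/q)\le\psi(N)=g(M,N).
  \end{equation}
  Each of the other $K-1$ terms is at most $\ln c$.

  (c)
  We keep $q:=M/N$ in the definition of $g$.
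  By (b) and continuity, $\limsup C\le c(\alpha)^{K-1}$.
  Now fix $j$, set $(m_k,x_k):=(\lfloor j/\alpha\rfloor,j)$ for $k<K$,
  and let $(m_K,x_K)$ take up the remainder.
  Since $m_K-qx_K$ is bounded,
  \eqref{eq:expansion} shows that $g(m_K,x_K)-g(M,N)\to0$.
  Thus $\liminf C\ge c_j(\alpha)^{K-1}$ for every $j$,
  which proves the convergence.

  For a maximizer in \eqref{eq:additive},
  remove an index satisfying \eqref{eq:free}.
  The remaining $K-1$ terms are at most $\ln c(N/M)$ each and at least $\ln C$ in total,
  so each of them tends to $\ln c(\alpha)$.
  For a non-integer $1/\alpha$, this limit exceeds $-\frac12\ln(1-\alpha)$.
  But \eqref{eq:dichotomy} and \eqref{eq:expansion} give
  $\max_xg(m,x)\le\gamma+O(1/m)$,
  so the corresponding $m_k$ are bounded.
\end{proof}

For example, $c(2/3)=c_1(2/3)=2\e/3\approx1.812$,
while the normal approximation suggests $\sqrt3\approx1.732$.
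To check this, notice that \eqref{eq:Burnside} gives
$\ln c_1-\gamma=b(1)-b(0)>0.045$
and $\ln c_j-\gamma<b(\infty)-b(1)<0.028$ for $j\ge2$.
An asymptotically worst urn contains $K-1$ of the values once each,
and the corresponding event is that each of them is observed exactly once.

The next corollary, proved in Appendix~\ref{app:order}, allows $K$ to grow with $N$.

\begin{corollary}\label{cor:order}
  For $2\le K\le N\le M$, with absolute implied constants,
  \begin{equation}\label{eq:order}
    C(N,M,K)^{1/(K-1)}=\Theta\left(\sqrt{\frac{M}{M-N+K}}\right)
  \end{equation}
  and, provided $M\ge2N$,
  \begin{equation}\label{eq:long}
    \ln C(N,M,K)=\frac{(K-1)N}{2M}\left(1+O\left(\frac NM\right)\right).
  \end{equation}
\end{corollary}

For $M=N$ and a fixed $K$, \eqref{eq:order} is the rate $C=\Theta(N^{(K-1)/2})$ of \cite{Vovk}.
It also shows that, for a fixed $K$, the factor stays bounded
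exactly when $(M-N)/N$ stays away from zero as $N\to\infty$.
By \eqref{eq:long}, for $M\gg KN$ the bound \eqref{eq:YBD}
overestimates $\ln C$ by a factor of about $2K/(K-1)$.

\section{Weighted exchangeability}
\label{sec:weighted}

We return to $M=N$ and an arbitrary Borel space $\mathbf{Z}$.
Fix measurable weight functions $w_1,\dots,w_N:\mathbf{Z}\to(0,\infty)$,
and set $W(z):=\prod_iw_i(z_i)$ for $z\in\mathbf{Z}^N$.
Following \cite{BCRT},
a probability measure $R$ on $\mathbf{Z}^N$ is \emph{weighted exchangeable}
if the measure $\nu(\mathrm{d}z):=R(\mathrm{d}z)/W(z)$ is invariant under permutations.
It is \emph{weighted IID} if $R=Q_1\times\dots\times Q_N$,
where $Q_i(\mathrm{d}z)\propto w_i(z)Q(\mathrm{d}z)$ for a common $Q$.
Let $\EX_w(F)$ and $\ER_w(F)$ be the suprema of $\int F\dd R$ over these two classes.

\begin{proposition}\label{prop:weighted}
  For all weight functions and all random variables $F:\mathbf{Z}^N\to[0,\infty)$,
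  \[
    \EX_w(F)\le C(N,N,K)\,\ER_w(F),
  \]
  where $C(N,N,K)\le N^N/N!$ is the constant \eqref{eq:Vovk}.
\end{proposition}

In other words, the gap is widest when there is no shift.
The proof uses two classical results.
By Sinkhorn's theorem \cite{Sinkhorn},
a square matrix with positive entries can be made doubly stochastic
by multiplying its rows and columns by positive numbers.
By the Egorychev--Falikman theorem \cite{Egorychev,Falikman}
(van der Waerden's conjecture),
the permanent of a doubly stochastic $N\times N$ matrix is at least $N!/N^N$.
The bound \eqref{eq:permanent} below is, in another language,
a coefficient inequality of Gurvits \cite{Gurvits};
only its application is ours.

\begin{proof}
  Let a bar denote averaging over the permutations of the arguments.
  For a weighted exchangeable $R$,
  we have $\int F\dd R=\int\overline{FW}\dd\nu$ and $\int\overline{W}\dd\nu=1$.
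  So it suffices to show that
  $\overline{FW}(z)/\overline{W}(z)\le C(N,N,K)\,\ER_w(F)$ for each $z$.

  Fix $z$, let $n_k$ be the multiplicities of its distinct elements,
  and let $A$ be the set of its rearrangements.
  Choose positive $u_i$ and $v_j$ making $B_{ij}:=u_iw_i(z_j)v_j$ doubly stochastic.
  Since the columns sum to 1, $v_j$ depends only on the value of $z_j$.
  Take $Q\propto\sum_jv_j\delta_{z_j}$.
  Then $Q_i(\{z_j\})$ is $B_{ij}$ times the multiplicity of $z_j$, and so
  \begin{equation}\label{eq:permanent}
    (Q_1\times\dots\times Q_N)(A)
    =
    \per(B)\prod_k\frac{n_k^{n_k}}{n_k!}
    \ge
    \frac{N!}{N^N}\prod_k\frac{n_k^{n_k}}{n_k!}.
  \end{equation}
  The last expression is the largest unweighted IID probability of $A$,
  which is at least $1/C(N,N,K)$ by \eqref{eq:goal}.
  Conditionally on $A$, the measure $Q_1\times\dots\times Q_N$ is proportional to $W$,
  so the conditional expectation of $F$ is $\overline{FW}(z)/\overline{W}(z)$.
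  As $F\ge0$, the claim follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a fixed finite observation space,
the gap between exchangeability and randomness
closes quickly as the horizon moves past the sample.
The factor of order $N^{(K-1)/2}$ at $M=N$
is already at most $2^{(K-1)/2}$ at $M=2N$.

Two questions remain open.
When $N$ does not divide $M$,
we have the exact formula \eqref{eq:general} and its asymptotics but no closed form,
and it would be interesting to describe the maximizers for all $N$, $M$, and $K$.
We also do not know whether Propositions~\ref{prop:integer} and~\ref{prop:weighted}
have a common generalization, in which the horizon is $qN$
and each of the $N$ weight functions is used $q$ times.

\appendix
\section{Three lemmas about $\psi$ and $g$}
\label{app:lemmas}

In the first two lemmas $q$ is any real number exceeding 1.

\begin{lemma}\label{lem:psi}
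  The function $\psi$ is concave and strictly increasing on $[0,\infty)$,
  with $\psi(0)=0$, $\psi(\infty)=\gamma$, and $\psi'(x)\le1/(12pqx^2)$.
\end{lemma}

\begin{proof}
  Binet's formula \cite[Sect.~12.31]{WW} says that, for $x>0$,
  \[
    s(x)=\frac12\ln(2\pi x)+\int_0^{\infty}\frac{L(t)}{t}\e^{-tx}\dd t,
  \]
  where
  \[
    L(t):=\frac12\coth\frac t2-\frac1t=\sum_{l=1}^{\infty}\frac{2t}{t^2+4\pi^2l^2}.
  \]
  The first expression for $L$ gives $L'(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$,
  and the second gives $L'(t)\le\sum_l(2\pi^2l^2)^{-1}=1/12$.
  After a change of variables,
  \[
    \psi(x)=\gamma-\int_0^{\infty}\frac{L(t/p)-L(t/q)}{t}\e^{-tx}\dd t.
  \]
  Since $1/p-1/q=1/(pq)$, the fraction lies in $(0,1/(12pq)]$.
  The claims follow by differentiating under the integral sign
  and using the continuity of $\psi$ at 0.
\end{proof}

Let $\hat\psi$ be the piecewise-linear interpolation of $\psi$ at $0,1,2,\dots$.
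The next lemma omits $m=0$, for which $g(0,0)=\psi(0)=0$.

\begin{lemma}\label{lem:peak}
  Let $m\ge1$ be an integer, $i:=\lfloor m/q\rfloor$, and $\lambda:=(m-i)/p$.
  \begin{enumerate}[(a)]
  \item
    If $\lambda\le i+1$, then $\max_xg(m,x)=g(m,\lambda)\le\hat\psi(\lambda)$.
  \item
    If $\lambda>i+1$, then $\max_xg(m,x)=g(m,i+1)$ and $m=\lfloor q(i+1)\rfloor$.
  \item
    For $x\le m/q$, we have $g(m,x)\le\psi(m/q)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Notice that $i\le m/q\le\lambda$ and $i+1\le m<q(i+1)$.
  For a non-integer $x$,
  \begin{equation}\label{eq:derivative}
    \partial_xg(m,x)=\ln\frac{m-\lfloor x\rfloor}{px}.
  \end{equation}
  This is positive for $x<i$, equals $\ln(\lambda/x)$ on $(i,i+1)$,
  and is negative for $x>i+1$.
  So $g(m,\cdot)$ increases up to $\min(\lambda,i+1)\ge m/q$ and decreases afterwards.
  Since $\lambda>i+1$ means $m>q(i+1)-1$, this proves (b).

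  In case (a), substituting $m=p\lambda+i$ into \eqref{eq:g}
  gives $g(m,\lambda)=h_i(\lambda)$, where
  \[
    h_i(y):=\sum_{l=1}^i\ln\left(1+\frac{l}{py}\right)+(py+i)\ln(1-\alpha)+y.
  \]
  This function is convex in $y$.
  We have $h_i(i)=\psi(i)$,
  because $\prod_{l=1}^i(pi+l)=\Gamma(qi+1)/\Gamma(pi+1)$.
  We also have $h_i(i+1)=h_{i+1}(i+1)=\psi(i+1)$,
  because $(1+1/p)(1-\alpha)=1$.
  Therefore $h_i\le\hat\psi$ on $[i,i+1]$.

  For (c), the log-convexity of $\Gamma$ implies $[m]_x\le\Gamma(m+1)/\Gamma(m-x+1)$.
  Hence $g(m,x)\le g(m,m/q)\le\psi(m/q)$.
\end{proof}

\begin{lemma}\label{lem:key}
  If $q\ge2$ is an integer,
  then \eqref{eq:key} holds for all integers $m\ge0$ and all $x\in[0,m]$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:psi}, $\Psi$ is increasing and concave,
  $\Psi\ge\hat\psi$ on $[0,\infty)$,
  and the slope of $\Psi$ on $[j,j+1]$ is at most $1/(12pq\,j(j+1))$ for $j\ge1$.
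  Consequently, its right derivative satisfies
  \begin{equation}\label{eq:slopes}
    \Psi'\le\frac{1}{48}\text{ everywhere},
    \qquad
    \Psi'(y)\le\frac{1}{12pqy}\text{ for $y>0$}.
  \end{equation}
  For $m=0$ the claim is $0\le\Psi(0)$, which is true.
  Otherwise, write $m=qi+d$ with $d\in\{0,\dots,p\}$.
  In the notation of Lemma~\ref{lem:peak}, $\lambda=i+d/p\le i+1$, and so
  \[
    g(m,x)\le g(m,\lambda)\le\Psi(\lambda).
  \]
  Set
  \[
    u:=\lambda-x,
    \qquad
    \eta:=\lambda-\frac mq=\frac{d}{pq},
    \qquad
    v:=2u-\eta,
  \]
  so that $2x-m/q=\lambda-v$.
  If $v\le0$, the claim follows because $\Psi$ is increasing.
  Suppose $v>0$, which implies $u\ge v/2>0$.
  It is enough to show that
  \begin{equation}\label{eq:drop}
    \Delta:=g(m,\lambda)-g(m,x)\ge\Psi(\lambda)-\Psi(\lambda-v).
  \end{equation}

  By \eqref{eq:derivative},
  \begin{equation}\label{eq:quadratic}
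    \Delta
    \ge\int_x^{\lambda}\ln\frac{\lambda}{t}\dd t
    \ge\int_x^{\lambda}\left(1-\frac{t}{\lambda}\right)\dd t
    =\frac{u^2}{2\lambda}
    \ge\frac{v^2}{8\lambda}.
  \end{equation}
  The integrality of $d$ gives a linear bound as well:
  \begin{equation}\label{eq:linear}
    \Delta\ge\frac{v}{2pq\lambda}.
  \end{equation}
  For $d\ge1$, this follows from \eqref{eq:quadratic}
  and $u^2\ge\eta(2u-\eta)\ge v/(pq)$.
  For $d=0$, we have $\lambda=i\ge1$ and $v=2u$.
  To the left of $\lambda$ the derivative \eqref{eq:derivative} is then at least
  \[
    \ln\frac{p\lambda+1}{p\lambda}\ge\frac{1}{p\lambda+1}\ge\frac{1}{q\lambda},
  \]
  so $\Delta\ge v/(2q\lambda)$, which again implies \eqref{eq:linear}.

  If $v\ge\lambda/2$, then \eqref{eq:quadratic} gives $\Delta\ge v/16$,
  while the right-hand side of \eqref{eq:drop} is at most $v/48$ by \eqref{eq:slopes}.
  If $v<\lambda/2$, that right-hand side is at most $v/(6pq\lambda)$ by \eqref{eq:slopes},
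  and we use \eqref{eq:linear}.
\end{proof}

\section{The order of growth of $C$}
\label{app:order}

Here we prove Corollary~\ref{cor:order}.
Let $r:=M-N$, and let $(n_k)$ be a balanced split of $N$,
so that $n_k\ge1$ and $n_k=\Theta(N/K)$.
Since $s(n)=\frac12\ln n+O(1)$ for $n\ge1$,
formula \eqref{eq:Vovk} gives
\begin{equation}\label{eq:base}
  \ln C(N,N,K)=\sum_ks(n_k)-s(N)=\frac{K-1}{2}\ln\frac NK+O(K).
\end{equation}
The upper bound in \eqref{eq:order} follows from \eqref{eq:base}
and monotonicity in $M$ if $r<K$,
and from Proposition~\ref{prop:limit}(a,b) if $r\ge K$.

The lower bound is trivial for $r>N$, as $C\ge1$.
For $r\le N$, set $y:=\lfloor r/K\rfloor+1$,
so that $r<Ky\le r+K$ and $y\le n_k+1$.
Increase the horizon to $N+Ky$,
and use \eqref{eq:general} with $m_k:=n_k+y$ and $x_k:=n_k$:
\[
  \frac{C(N,M,K)}{C(N,N,K)}
  \ge
  \frac{\prod_k\binom{n_k+y}{y}}{\binom{N+Ky}{Ky}}
  \ge
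  \frac{(Ky)!}{y!^KK^{Ky}}\prod_{k=1}^K\prod_{l=1}^y\frac{n_k+l}{N/K+l}.
\]
The second inequality uses
$(N+1)\cdots(N+Ky)\le\prod_{l=1}^y(N+Kl)^K$.
As $N/K\le n_k+1$, each inner product is at least $(n_k+1)/(n_k+y+1)\ge1/2$.
The logarithm of the leading fraction is $s(Ky)-Ks(y)=-\frac{K-1}{2}\ln y+O(K)$.
Together with \eqref{eq:base}, this gives
\[
  \ln C(N,M,K)\ge\frac{K-1}{2}\ln\frac{N}{Ky}-O(K).
\]
Since $N\ge M/2$ and $Ky\le r+K$, we obtain \eqref{eq:order}.

Finally, let $q\ge2$ be an integer.
By Lemma~\ref{lem:psi}, $0<\gamma-\psi(n)\le1/(12pq)$ for $n\ge1$.
So Proposition~\ref{prop:integer} gives
\[
  \ln C(N,qN,K)=\sum_k\psi(n_k)-\psi(N)=\frac{K-1}{2q}+O(K/q^2).
\]
Applying this to $q=\lfloor M/N\rfloor$ and $q=\lceil M/N\rceil$
and using monotonicity in $M$ proves \eqref{eq:long}.
\end{document}
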